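# How Many Samples Does It Take to Find the More Stable Clustering Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shamir and Tishby argued that stability can guide model selection even when every model's instability vanishes like $1/\sqrt m$ in the sample size $m$. For one Gaussian mixture, they showed that $4m$ instances reveal the most stable model. We determine how many instances are needed when a single guarantee must cover all densities of order at most $(1+|x|)^{-n-p}$ on $\mathbb R^n$, with $n$ fixed. We compare two fixed numbers of clusters under exact $k$-means, assuming that their instabilities differ by a constant factor and that the larger is at least $1/\sqrt m$. If $p>3$, subsampling succeeds with $O(m\log m)$ instances, with no assumption that the optimal clustering is unique or nondegenerate. If $p\le3$, then $O(m^{3/2})$ instances suffice. We prove that no procedure improves on either order, already for two versus three clusters on the line. For instabilities of at least $m^{-\alpha}$, where $0<\alpha\le1/2$, the corresponding orders are $m\log m$ and $m^{1+\alpha}$, and the transition occurs at $p=2+2\alpha$.

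## 1 Introduction

A popular way to choose the number of clusters is to prefer the value whose output varies least between samples. Ben-David, von Luxburg and Pál [1] observed that this variation tends to zero whenever the population objective has a unique optimum, whether or not the model is appropriate. Shamir and Tishby [13] replied that small instabilities can still be compared. Their guidelines ask that the instabilities at sample size $m$ differ by a constant factor and that the larger one decay more slowly than $1/m$. They expect the rate to be $1/\sqrt m$ or slower. They single out the remaining obstacle as detecting the difference from data, and they overcome it for a mixture of three Gaussians using $4m$ instances.

Their subsequent papers [14, 15], surveyed in [18], find the limit law of the rescaled instability for a fixed distribution with a unique, regular optimum. These results are pointwise. They do not say how much data is needed by someone who knows only that the guidelines hold. There is a simple upper bound: an instability $s$ can be measured from about $1/s$ independent repetitions, which costs $m^{3/2}$ instances when $s=1/\sqrt m$. For a leave-one-out notion of stability in regression, Kim and Barber [6] and Luo and Barber [8] showed that independent repetition is essentially the best that an assumption-free black-box test can do. Their arguments modify the algorithm under test, so they do not apply to a fixed, known algorithm such as $k$-means.

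We show that for $k$-means the answer depends on the tail of the distribution. If the tail exponent exceeds three, it is enough to draw subsamples of size $m$ repeatedly from a pool of $O(m\log m)$ instances. The guarantee is uniform over a class that allows ties, near ties, flat optima and discontinuous densities. We also prove two lower bounds, for two versus three clusters on the line. The first says that the logarithm cannot be removed, so no linear sample size works uniformly under the guidelines. The second says that at tail exponent three or below, independent repetition is optimal. In that regime, any procedure using $o(m^{3/2})$ instances fails for infinitely many $m$ on some fixed distribution with unique optima.

The main work lies in the upper bound. We first prove that, up to an error small compared with its instability plus $1/\sqrt m$, $k$-means depends only on a coarse histogram of the sample. This step uses the link between stability and generalization in place of a Taylor expansion at the optimum. We then show that overlapping subsamples are almost uncorrelated for any bounded function of such a histogram, even one with a very small mean.

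## 2 Definitions and notation

For $p,L>0$, let $\mathcal P(n,p,L)$ be the set of distributions on $\mathbb R^n$ with density at most $L(1+|x|)^{-n-p}$. A finite mixture of nondegenerate Gaussians belongs to such a class for every $p$. A Student distribution with $p$ degrees of freedom has exponent $p$. We write $\nu f=\int f\,d\nu$, and $P_S$ denotes the empirical distribution of a sample $S$.

A *codebook* is a tuple $c=(c_1,\dots,c_k)$ of centers, where $k\ge2$. Its cells $V_j(c)$ assign each point to its nearest center, with ties going to the smallest index. Its cost under $\mathcal D$ is $W_{\mathcal D}(c)=\int\min_j|x-c_j|^2\,d\mathcal D$. The algorithm $A_k$ returns an exact minimizer of $W_{P_S}$, chosen measurably and independently of the order of $S$.

As in [13], $d_{\mathcal D}(c,c')$ is the probability that two independent draws from $\mathcal D$ share a cell under exactly one of $c,c'$. This is a pseudometric. The *instability* is
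$$s_k=stab(A_k,\mathcal D,m)=\mathbb E\,d_{\mathcal D}(A_k(S_1),A_k(S_2)),$$
where $S_1,S_2$ are independent i.i.d. samples of size $m$.

Fix two models $k\ne k'$. We call $\mathcal D$ *$(\alpha,\epsilon)$-separated at $m$* if
$$\max\{s_k,s_{k'}\}\ge m^{-\alpha}\quad\text{and}\quad\max\{s_k,s_{k'}\}\ge(1+\epsilon)\min\{s_k,s_{k'}\}.$$
A *rule* is any possibly randomized map from samples to $\{k,k'\}$. Let $N^*(m,\epsilon,\delta)$ be the least number of i.i.d. instances from which some rule outputs the model with smaller instability, with probability at least $1-\delta$, for every such $\mathcal D\in\mathcal P(n,p,L)$.

The letter $C$ denotes positive constants depending only on $n,p,L,k,k',\alpha$. Throughout, $m$ is sufficiently large in terms of these parameters.

## 3 The cost of detecting the more stable model

**Theorem 1.** *Fix $n,p,L,k,k'$ and $\alpha\in(0,1/2]$, and let*
$$\Gamma_m=\begin{cases}m\log m&\text{if }p>2+2\alpha,\\ m^{1+\alpha}&\text{if }p\le2+2\alpha.\end{cases}$$
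*For all $\epsilon\in(0,1]$, $\delta\in(0,1/8]$ and $m\ge m_0(\epsilon)$,*
$$N^*(m,\epsilon,\delta)\le C\,\Gamma_m\,\epsilon^{-2}\log(1/\delta).$$
*If $n=1$, $\{k,k'\}=\{2,3\}$ and $L\ge L_0(p)$, then also*
$$N^*(m,\epsilon,\delta)\ge C^{-1}\,\Gamma_m\,\epsilon^{-2}\log(1/\delta).$$

The rate $m\log m$ is attained by a small change to the estimator of [13]. Take a pool of $N$ instances and, separately, $m$ test pairs. For each test pair, independently choose two disjoint uniformly random subsets of size $m$ from the pool, and run $A_k$ on both. Record whether the two clusterings disagree on that pair. Let $\hat\theta_k$ be the fraction of disagreements, so that $\mathbb E\hat\theta_k=s_k$.

**Theorem 2.** *Let $\alpha\in(0,1/2]$ and $p>2+2\alpha$, and set*
$$\gamma=\min\Big\{\frac{p/2-1-\alpha}{p+1},\ \frac{1-2/p}{16n}\Big\}.$$
*For all sufficiently large $m$, all $N\ge m\log m$ and all $\mathcal D\in\mathcal P(n,p,L)$,*
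$$\mathbb E|\hat\theta_k-s_k|\le C s_k\sqrt{\frac{m\log m}{N}}+m^{-\gamma/4}(s_k+m^{-\alpha}).$$

The leading error is proportional to $s_k$. For comparison, the general variance bound for U-statistics gives an error of order $\sqrt{s_km/N}$. Suppose that the instability comes from a large change of clustering that occurs with probability $1/\sqrt m$. A pool of size $O(m\log m)$ holds only $O(\log m)$ disjoint samples, and these will almost never show the change. Theorem 2 says that overlapping subsamples still measure its contribution accurately.

*Proof of the upper bounds in Theorem 1, given Theorem 2.* Let $s=\max\{s_k,s_{k'}\}\ge m^{-\alpha}$. We can estimate each instability with mean absolute error at most $\epsilon s/32$. If $p>2+2\alpha$, use Theorem 2 with $N=\lceil C\epsilon^{-2}m\log m\rceil$. Otherwise, average $M=\lceil C\epsilon^{-2}m^\alpha\rceil$ disagreement indicators, each computed from $2m+2$ fresh instances. The error is then at most $\sqrt{s/M}$.

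The two instabilities differ by at least $\epsilon s/2$. By Markov's inequality, the estimates are therefore correctly ordered with probability at least $3/4$. A majority vote over $O(\log(1/\delta))$ independent runs completes the proof. $\square$

## 4 Effective subsampling under light tails

This section proves Theorem 2. Put $T=m^{1/2-\gamma}$, and replace each instance of norm greater than $T$ by an independent draw from $\mathcal D$ conditioned on $|x|\le T$. Each indicator in $\hat\theta_k$ involves $2m+2$ instances. Hence the replacement changes $\hat\theta_k$ in $L^1$, and therefore also $s_k$, by at most
$$CmT^{-p}\le Cm^{-\alpha-\gamma}.\tag{1}$$
After doubling $L$, we may thus assume that $\mathcal D$ is supported on $\{|x|\le T\}$.

We use three consequences of the density bound. First, every slab of width $w$ has mass at most $Cw$. Second, $\int_{|x|>t}(1+|x|)^2d\mathcal D\le Ct^{2-p}$. Third, for every hyperplane $H$ and all $w,t\ge0$,
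$$\int_{|x|\ge t,\ \operatorname{dist}(x,H)\le w(1+|x|)}(1+|x|)\,d\mathcal D\le Cw(1+t)^{1-p}.\tag{2}$$
Indeed, the part of this region with $2^i\le1+|x|<2^{i+1}$ has volume at most $Cw2^{in}$, and so contributes at most $Cw2^{i(1-p)}$.

We begin with a uniform version of the compactness argument of Pollard [11]. Write $W=W_{\mathcal D}$, and let $W^*$ be its infimum over codebooks with $k$ centers.

**Lemma 1.** *There are constants $\eta_0,\kappa>0$ such that every $c$ in $K=\{c:W(c)\le W^*+\eta_0\}$ satisfies $|c_j|\le C$, $\mathcal D(V_j(c))\ge\kappa$ and $|c_i-c_j|\ge\kappa$ for all $i\ne j$. In particular, $K$ is compact.*

*Proof.* A ball of constant radius carries mass at least $1/2$. For a small constant $r$ and any $k-1$ centers, the points of this ball at distance at least $r$ from all the centers have mass at least $1/4$. Partition the ball into $C$ sets of diameter at most $r/2$. Adding a center in a suitable one of these sets lowers the cost by at least a constant, which we call $2\eta_0$. Consequently, deleting any center of $c\in K$ raises its cost by at least $\eta_0$.

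Since $W(c)\le C$ and $\mathcal D|x|^2\le C$, some center, say $c_1$, has norm at most $C$. For $j\ne1$, the cell $V_j$ lies in $\{|x|\ge(|c_j|-|c_1|)/2\}$, and $\eta_0\le\int_{V_j}|x-c_1|^2d\mathcal D$. The tail bound gives $|c_j|\le C$. Finally, for $i\ne j$,
$$\eta_0\le\int_{V_j}\big(|x-c_i|^2-|x-c_j|^2\big)d\mathcal D\le C|c_i-c_j|\,\mathcal D(V_j)^{1/2}.$$
Both factors on the right are bounded above, so both are bounded below. $\square$

Define
$$\ell_c(x)=\min_j|x-c_j|^2-|x|^2,\qquad \rho(c,c')=\min_\pi\max_j|c_j-c'_{\pi(j)}|,$$
where $\pi$ ranges over permutations. Let $e(c)=\max_j\big|\int_{V_j(c)}(x-c_j)\,d\mathcal D\big|$.

**Lemma 2.** *For $c,c'\in K$:*

*(a) $\mathcal D|\ell_c-\ell_{c'}-t|\ge\rho(c,c')/C$ for every $t\in\mathbb R$;*

*(b) $d_{\mathcal D}(c,c')\le C\rho(c,c')$;*

*(c) $\rho(c,c')\le C\big(d_{\mathcal D}(c,c')+e(c)+e(c')\big)$.*

*Proof.* Write $V_i,V'_j$ for the cells of $c,c'$. For each $i$, choose $j(i)$ with $\mathcal D(V_i\cap V'_{j(i)})\ge\kappa/k$.

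(a) On this intersection, $\ell_c-\ell_{c'}-t$ is affine with gradient $2(c'_{j(i)}-c_i)$. Removing a slab of small constant width around its zero set leaves mass at least $\kappa/(2k)$. The left side of (a) is therefore at least $a/C$, where $a=\max_i|c_i-c'_{j(i)}|$. If $a<\kappa/2$, then $j(\cdot)$ is a permutation and $\rho\le a$. Otherwise $\rho\le Ca$, because $K$ is bounded.

(b) For any labeling, let $w=\max_j|c_j-c'_j|$ and $E=\bigcup_{i\ne j}V_i\cap V'_j$. On $V_i\cap V'_j$ we have
$$0\le|x-c_j|^2-|x-c_i|^2\le Cw(1+|x|).$$
For $i\ne j$, this puts $x$ within $Cw(1+|x|)$ of the bisector of $c_i,c_j$. By (2),
$$\int_{E\cap\{|x|\ge t\}}(1+|x|)\,d\mathcal D\le Cw(1+t)^{1-p}.\tag{3}$$
Take $t=0$ and the labeling with $w=\rho$, and use $d_{\mathcal D}\le2\mathcal D(E)$.

(c) We may assume that $d:=d_{\mathcal D}(c,c')<(\kappa/k)^2$. Then $j(\cdot)$ is injective, and we relabel to make it the identity. Pairs with one point in $V_i\cap V'_i$ and the other in $V_i\setminus V'_i$ show that $d\ge(\kappa/k)\mathcal D(E)$. Now
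$$\mathcal D(V_j)(c_j-c'_j)=\int_{V_j}(x-c'_j)\,d\mathcal D-\int_{V_j}(x-c_j)\,d\mathcal D.$$
Replacing $V_j$ by $V'_j$ in the first integral changes it by at most $C\int_E(1+|x|)d\mathcal D$. So (3) gives
$$\kappa w\le e(c)+e(c')+C(1+t)d+Cw(1+t)^{1-p}.$$
For a large constant $t$, the last term is at most $\kappa w/2$. Since $\rho\le w$, the claim follows. $\square$

Let $\mathcal G$ consist of the functions $\mathbf 1_V$ and $x^{(i)}\mathbf 1_V$, where $x^{(i)}$ is a coordinate and $V$ is empty or an intersection of at most $k-1$ open or closed half-spaces. For a finite signed measure $\nu$ on $\{|x|\le T\}$, put $\|\nu\|=\sup_{g\in\mathcal G}|\nu g|$. The derivative of $\ell_c(x)$ in $c_j$ is $2(c_j-x)\mathbf 1_{V_j(c)}(x)$. Integrating along the segment between optimally labeled codebooks gives
$$|\nu(\ell_c-\ell_{c'})|\le C\|\nu\|\,\rho(c,c')\qquad(c,c'\in K).\tag{4}$$

We next define the histogram, which appears only in the analysis. Let $\beta=1/(8n)$. At most $Cm^{1/4}$ grid cubes of side $m^{-\beta}$ meet the ball of radius $m^\beta$. Among these, take the cubes of mass at least $m^{-1/2}$, and declare all but one of them to be *bins*. The rest of the space forms one further bin. Every bin has mass at least $m^{-1/2}$, and the last bin has mass at most
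$$C(m^{-1/4}+m^{-\beta p}+m^{-\beta n})\le Cm^{-\beta}.$$
Given $X\sim\mathcal D$, draw $X'$ from $\mathcal D$ conditioned on the bin of $X$. Doing this independently to each point of a sample $S$ of size $m$ gives a sample $S'$.

**Lemma 3.** *Each of the following holds with probability $1-O(m^{-5})$:*

*(a) for a given $b\le2m$, the empirical distribution $P_b$ of $b$ i.i.d. instances satisfies $b\|P_b-\mathcal D\|\le C(\sqrt{b\log m}+T\log m)$;*

*(b) $m\|P_S-P_{S'}\|\le CT\log m$;*

*(c) $A_k(S)\in K$.*

*Proof.* Round the unit normals and offsets of the half-spaces to accuracy $m^{-5}$. By the slab bound, this covers $\mathcal G$ on $\{|x|\le T\}$ by $m^{C}$ brackets $g^-\le g\le g^+$, with $|g^\pm|\le T$ and $\|g^+-g^-\|_{L^2(\mathcal D)}\le1/m$. The endpoints have variance at most $C$. Bernstein's inequality and a union bound give (a).

For (b), fix $g\in\mathcal G$. Let $E$ be the union of the last bin and all bins meeting a hyperplane that defines $g$. Then $\mathcal D(E)\le Cm^{-\beta}$. Outside $E$ we have $|g(X)-g(X')|\le m^{-\beta}$. Splitting the integral over $E$ at radius $m^{\beta/p}$ gives
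$$\mathbb E(g(X)-g(X'))^2\le m^{-2\beta}+4\int_E(1+|x|)^2d\mathcal D\le Cm^{-\beta(1-2/p)}\le Cm^{-2\gamma}.$$
Thus $g^+(X)-g^-(X')$ has mean at most $1/m$ and second moment at most $Cm^{-2\gamma}$. Bernstein's inequality, a union bound and symmetry give (b).

For (c), note that a function $0\le f\le CT^2$ with $\mathcal Df\le C$ has variance at most $CT^2$. Its sample mean is therefore within any given constant of $\mathcal Df$, except with probability $\exp(-\Omega(m^{2\gamma}))$. In particular $P_S|x|^2\le C$, so $A_k(S)$ has a center of norm at most a constant $C_0$. So does a population minimizer.

For codebooks with such a center, the functions $\min_j|x-c_j|^2$ are dominated by $(|x|+C_0)^2$. Outside a ball of large constant radius, this envelope has integral at most $\eta_0/10$ under $\mathcal D$ and, with the stated probability, under $P_S$. On the ball, the functions are uniformly bounded and Lipschitz, so they have a uniform $\eta_0/10$-net of constant size. Concentration on this net gives $|W_{P_S}-W|\le\eta_0/2$ for all these codebooks, which proves (c). $\square$

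The next lemma is the main step. If the sample objective often had distant near-minimizers, adding a little noise would lower its minimum substantially. That decrease, however, is bounded by a small fraction of a generalization gap. The exchangeability argument is of the kind used in algorithmic stability [4].

**Lemma 4.** $\ \mathbb E\,d_{\mathcal D}(A_k(S),A_k(S'))\le m^{-\gamma/3}(s_k+m^{-1/2})$.

*Proof.* Let $S=(X_1,\dots,X_m)$ and $Y(c)=\sum_{i\le m}\ell_c(X_i)$. Let $\hat c=\hat c(S)$ minimize $Y$ over $K$, with $\hat c=A_k(S)$ whenever the latter lies in $K$. Put $\sigma=\mathbb E\rho(\hat c(S_1),\hat c(S_2))$ for independent $S_1,S_2$. The centers of $A_k(S)$ are the sample means of their cells, so $e(A_k(S))\le C\|P_S-\mathcal D\|$ when $A_k(S)\in K$. Lemmas 2(c) and 3 give
$$\sigma\le C\big(s_k+\sqrt{\log m/m}\big).\tag{5}$$

For $u>0$, define
$$r_u=\max\{\rho(c,\hat c):c\in K,\ Y(c)-Y(\hat c)\le u\rho(c,\hat c)\},\qquad R(u)=\mathbb Er_u.$$
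If $Z$ is $u$-Lipschitz with respect to $\rho$, then every minimizer of $Y+Z$ over $K$ lies within $r_u$ of $\hat c$. We claim that for $T\log m\le u\le\sqrt m/\log m$,
$$R(u)\le Cu\sqrt{\frac{\log m}{m}}\,\big(\sigma+R(u\log m)\big)+m^{-2}.\tag{6}$$
To prove this, draw $b=\lceil C_1u^2\rceil\le m$ further instances, where $C_1$ is a large constant, and set
$$Z(c)=\sum_{i=m+1}^{m+b}\big(\ell_c(X_i)-\mathcal D\ell_c\big),\qquad G=\mathbb E\big[\min_KY-\min_K(Y+Z)\big].$$

We first bound $G$ from below. Condition on $S$, and let $c'$ attain $r_u$. For centered i.i.d. variables $\xi_i$, symmetrization and Khintchine's inequality give
$$\mathbb E\Big|\sum_{i\le b}\xi_i\Big|\ge\tfrac13\,\mathbb E\Big(\sum_{i\le b}\xi_i^2\Big)^{1/2}\ge\tfrac13\sqrt b\,\mathbb E|\xi_1|.$$
By Lemma 2(a), we can thus fix $C_1$ so that $\mathbb E[\,|Z(\hat c)-Z(c')|\mid S]\ge4ur_u$. Both $Z(\hat c)$ and $Z(c')$ have conditional mean zero, so their minimum has conditional mean at most $-2ur_u$. Also
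$$\min_K(Y+Z)\le Y(\hat c)+ur_u+\min\{Z(\hat c),Z(c')\}.$$
Hence $G\ge uR(u)$.

We now bound $G$ from above. The function $Y+Z$ is symmetric in all $m+b$ instances, so we may choose a minimizer $\tilde c\in K$ symmetrically. Let $c''=\hat c(S'')$ for an independent sample $S''$. By exchangeability, and then by independence,
$$G\le-\mathbb EZ(\tilde c)=b\,\mathbb E(\mathcal D-P_{m+b})\ell_{\tilde c}=b\,\mathbb E(\mathcal D-P_{m+b})(\ell_{\tilde c}-\ell_{c''}).$$
By Lemma 3(a) and (4), with probability $1-O(m^{-5})$ we have $\|\mathcal D-P_{m+b}\|\le C\sqrt{\log m/m}$ and $Z$ is $(u\log m)$-Lipschitz. On that event, $\rho(\tilde c,c'')\le r_{u\log m}+\rho(\hat c,c'')$. The complementary event contributes $O(bTm^{-5})$. Another application of (4) gives
$$G\le Cb\sqrt{\log m/m}\,\big(\sigma+R(u\log m)\big)+m^{-2}.$$
Together, the two bounds on $G$ prove (6).

Apply (6) successively at $u_i=T(\log m)^{2+i}$, for $0\le i<\lceil4/\gamma\rceil$. For large $m$, all these values lie in the permitted range, and each coefficient $Cu_i\sqrt{\log m/m}$ is at most $m^{-\gamma/2}$. Since $R\le C$,
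$$R(u_0)\le2m^{-\gamma/2}\sigma+Cm^{-2}.$$
By Lemma 3(b) and (4), the objectives of $S$ and $S'$ differ by a $u_0$-Lipschitz function with probability $1-O(m^{-5})$. Lemmas 2(b) and 3(c) now bound the expectation in the statement by $CR(u_0)+O(m^{-5})$. Substituting (5) finishes the proof. $\square$

The last lemma shows that revealing some of the bins changes a small conditional mean only by a small relative amount. Each step of its proof is a multinomial version of the level-1 inequality [16, 10].

**Lemma 5.** *Let $h\in[0,1]$ be a function of the bins of $2m$ i.i.d. instances, symmetric in the first $m$ and in the last $m$, with mean $\mu$. There is $\lambda=C\log m/m$ such that for every set $J$ of at most $m/2$ positions,*
$$\operatorname{Var}\big(\mathbb E[h\mid\text{bins at }J]\big)\le(e^{\lambda|J|}-1)(\mu^2+m^{-2}).$$

*Proof.* Reveal the bins at $J$ one at a time, and let $M_t$ be the resulting martingale of conditional means. Condition on the first $t$ steps, and let $i$ be the next position. Write $M_{t+1}-M_t=v\,\phi(X_i)$, where $v\ge0$ and $\phi$ is constant on bins, with $\mathcal D\phi=0$ and $\mathcal D\phi^2=1$. The lower bound on bin masses gives $|\phi|\le m^{1/4}$.

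Let $\bar\phi$ be the average of $\phi(X_j)$ over the unrevealed positions in the same half as $i$. There are at least $m/2$ of them. By symmetry, with $\mathbb E_t$ denoting conditional expectation,
$$v=\mathbb E_t[h\,\phi(X_i)]=\mathbb E_t[h\,\bar\phi].$$
By Bernstein's inequality, $\bar\phi\le C\sqrt{\log m/m}$ except with conditional probability $m^{-5}$. As $0\le h\le1$, we get $v\le CM_t\sqrt{\log m/m}+m^{-4}$, and so $v^2\le\lambda(M_t^2+m^{-2})$. Therefore
$$\mathbb EM_{t+1}^2+m^{-2}\le(1+\lambda)(\mathbb EM_t^2+m^{-2}).$$
Iterating from $M_0=\mu$ proves the lemma. $\square$

*Proof of Theorem 2.* Let $H(S_1,S_2)=d_{\mathcal D}(A_k(S_1),A_k(S_2))$, and let $h$ be its conditional expectation given the bins of the $2m$ instances. Both have mean $s_k$. Let $U_H$ and $U_h$ be their averages over all ordered pairs of disjoint $m$-subsets of the pool.

Given the pool, $\hat\theta_k$ averages $m$ independent Bernoulli variables of mean $U_H$. Thus
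$$\mathbb E|\hat\theta_k-U_H|\le\sqrt{s_k/m}\le m^{-1/4}(s_k+m^{-1/2}).$$
Jensen's inequality, the triangle inequality and Lemma 4 give
$$\mathbb E|U_H-U_h|\le\mathbb E|H(S_1,S_2)-H(S'_1,S'_2)|\le2m^{-\gamma/3}(s_k+m^{-1/2}).$$

The variance of $U_h$ is the average covariance of two terms whose index sets are chosen independently. Let $J$ be the set of indices they share. The terms are independent given the bins at $J$. By Cauchy–Schwarz and Lemma 5, their covariance is at most $(e^{\lambda|J|}-1)(s_k^2+m^{-2})$ when $|J|\le m/2$. It is always at most $1$.

The variable $|J|$ is hypergeometric with mean $4m^2/N$. Its moment generating function is at most that of the corresponding binomial [5, Theorem 4], so
$$\mathbb Ee^{t|J|}\le\exp\big(4m^2(e^t-1)/N\big).$$
Taking $t=1$ gives $\Pr(|J|>m/2)\le e^{-m/4}$. Taking $t=\lambda$ and using $N\ge m\log m$ then gives
$$\operatorname{Var}U_h\le C\,\frac{m\log m}{N}(s_k^2+m^{-2})+e^{-m/4}.$$
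Combining these three estimates with (1) and $m^{-1/2}\le m^{-\alpha}$ proves the theorem. $\square$

## 5 Lower bounds from near ties and outliers

We now take $n=1$ and compare two clusters with three. The Bretagnolle–Huber inequality [17, Chapter 2] says that the two error probabilities of any test between $\mathcal D^N$ and $\mathcal D'^N$ sum to at least $\frac12\exp(-N D_{KL}[\mathcal D\|\mathcal D'])$. Hence, if two separated members of the class have opposite answers and $\delta\le1/8$, then
$$N^*(m,\epsilon,\delta)\ge\frac{\log(1/\delta)}{3D_{KL}[\mathcal D\|\mathcal D']}.\tag{7}$$

Let $\mathcal W$ be the quadratic Wasserstein distance. The triangle inequality in $L^2$ gives, as in [12],
$$\big|\sqrt{W_P(c)}-\sqrt{W_Q(c)}\big|\le\mathcal W(P,Q)\quad\text{for every }c.\tag{8}$$
Suppose that $Q$ has finite support with at least $k$ atoms, so that $k-1$ centers cost strictly more than $k$. By (8) and passage to subsequences, optimal codebooks for $P$ approach the set of optimal codebooks for $Q$ as $\mathcal W(P,Q)\to0$. We refer to this as *continuity of optima*.

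The first construction uses the fact that tied optima cause instability [1, 2]. We arrange one near tie for each model and tune the two independently.

**Lemma 6.** *For $\alpha\in(0,1/2]$, $\epsilon\in(0,1]$ and $m\ge m_0(\epsilon)$, there are two distributions on $[-1,4]$, with densities bounded by an absolute constant, that are $(\alpha,\epsilon)$-separated at $m$, have opposite answers, and have divergence at most $C\epsilon^2/(m\log m)$.*

*Proof.* Let $(a_1,\dots,a_4)=(0,1,2,2+\sqrt3)$. The partitions of these points into intervals have the following within-cluster sums of squares.

| $k$ | $\pi_k$ | $\pi'_k$ | Remaining partition |
|---|---|---|---|
| 2 | $\{123\}\{4\}$: $2$ | $\{12\}\{34\}$: $2$ | $\{1\}\{234\}$: $(8+2\sqrt3)/3$ |
| 3 | $\{12\}\{3\}\{4\}$: $1/2$ | $\{1\}\{23\}\{4\}$: $1/2$ | $\{1\}\{2\}\{34\}$: $3/2$ |

Under the uniform weights $w^\circ$, the optima are therefore $\pi_k$ and $\pi'_k$. Their cell boundaries are at distance at least $1/4$ from every $a_i$.

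Let $\mathcal D_w$ spread mass $w_i$ uniformly on $[a_i-\eta,a_i+\eta]$. Fix $\eta$ small, and restrict $w$ to a small neighborhood of $w^\circ$. By continuity of optima, with probability $1-e^{-\Omega(m)}$ the codebook $A_k(S)$ induces $\pi_k$ or $\pi'_k$ on the four intervals. It then selects one with the smaller sample sum of squares.

Let $f_\pi(x)$ be the squared distance from $x$ to the $\mathcal D_w$-centroid of its block in $\pi$. Put $\xi_k=f_{\pi_k}-f_{\pi'_k}$, with mean $\Delta_k(w)$ and standard deviation $\tau_k(w)$. These are smooth near $w^\circ$, with $\Delta_k(w^\circ)=0$ and $\tau_k(w^\circ)>0$. The variances within the intervals cancel in $\Delta_k$, and its derivatives in the centroids vanish. Consequently,
$$\nabla\Delta_2(w^\circ)=\tfrac14(3,-1,1,-3),\qquad\nabla\Delta_3(w^\circ)=\tfrac14(1,0,-1,0).$$
These vectors are linearly independent and tangent to the simplex. So the map $w\mapsto(\Delta_2/\tau_2,\Delta_3/\tau_3)$ has a Lipschitz right inverse near $0$ that sends $0$ to $w^\circ$.

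Suppose that $w\to w^\circ$ and that $z_k=\sqrt m\,\Delta_k/\tau_k$ is positive and of order $\sqrt{\log m}$. The sample sum of squares of $\pi$ equals
$$\sum_if_\pi(X_i)-\sum_jm_j(\bar X_j-\mu_j)^2,$$
where $m_j,\bar X_j,\mu_j$ are the size, sample mean and centroid of block $j$. By Hoeffding's inequality, the second sum is $O(\log m)$ with probability $1-O(m^{-2})$. Up to $O(m^{-2})$, the probability of selecting $\pi_k$ thus lies between the two values $\Pr(\sum_i\xi_k(X_i)\le\pm C\log m)$.

Nagaev's inequality [9] states that for i.i.d. variables $\zeta_i$ of mean zero and variance one,
$$\Big|\Pr\Big(\sum_{i\le m}\zeta_i\le x\sqrt m\Big)-\Phi(x)\Big|\le\frac{C\,\mathbb E|\zeta_1|^3}{\sqrt m\,(1+|x|)^3},$$
where $\Phi$ is the standard normal distribution function. Applying it at $x=-z_k+O(\log m/\sqrt m)$ shows that $\pi_k$ is selected with probability $(1+o(1))\Phi(-z_k)+o(m^{-1/2})$. Hence
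$$s_k=(2d_k+o(1))\,\Phi(-z_k)+o(m^{-1/2}),$$
where $d_k>0$ is the distance between $\pi_k$ and $\pi'_k$ under $\mathcal D_{w^\circ}$.

Use the right inverse to choose $w$ with $2d_k\Phi(-z_k)=y_km^{-\alpha}$, where $(y_2,y_3)=(2,2+4\epsilon)$. Choose $w'$ in the same way with $y_2,y_3$ exchanged. All the resulting $z_k$ are of order $\sqrt{\log m}$, so the preceding estimate applies. For large $m$, both distributions are separated and their answers are opposite.

Since $-\frac{d}{dz}\log\Phi(-z)\ge z$, the two values of each $z_k$ differ by at most $C\epsilon/\sqrt{\log m}$. Therefore $|w-w'|\le C\epsilon/\sqrt{m\log m}$, and the divergence is at most $\sum_i(w_i-w'_i)^2/w'_i\le C\epsilon^2/(m\log m)$. $\square$

The second construction uses a single instance at distance of order $\sqrt m$, which can capture a center. This effect is known from the study of heavy-tailed $k$-means [7, 3], and the use of rarely observed points to hide instability appears in [6]. We place outliers at two distances. The nearer ones disturb only the three-cluster model, while the farther ones disturb both.

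Let $Q$ put masses $\frac12,\frac14,\frac14$ at $-4,3,5$. Its unique optimal sets of one, two and three centers are $\{0\}$, $\{-4,4\}$ and $\{-4,3,5\}$. Their costs are $v_1=33/2$, $v_2=1/2$ and $v_3=0$. Let $\Pi_1,\Pi_2,\Pi_3$ be the corresponding clusterings of the line.

Call a distribution $B$ *admissible* if $\mathcal W(B,Q)<\eta$ and its support is a bounded subset of the union of $[6,\infty)$ and the closed $\eta$-neighborhoods of the three atoms. Put $b_k=d_B(\Pi_{k-1},\Pi_k)$. For small $\eta$, we have $b_2\ge0.4$ and $0.1\le b_3\le0.15$. For $t\in[0,8]$, define
$$B^{m,t}=(1-8m^{-1-\alpha})B+m^{-1-\alpha}\Big((8-t)\,\mathrm{Unif}[\sqrt m,2\sqrt m]+t\,\mathrm{Unif}[5\sqrt m,6\sqrt m]\Big).$$

**Lemma 7.** *For a sufficiently small absolute constant $\eta$, every fixed admissible $B$ and every fixed $t\in[0,8]$, as $m\to\infty$,*
$$m^\alpha stab(A_2,B^{m,t},m)\to2tb_2,\qquad m^\alpha stab(A_3,B^{m,t},m)\to16b_3.$$

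*Proof.* Consider a sample of size $m$ consisting of ordinary points, whose empirical distribution is within $2\eta$ of $Q$, and at most one outlier $y\sqrt m$ with $y\in[1,2]\cup[5,6]$. Put $y=0$ if there is no outlier. For $k\in\{2,3\}$, the numbers $v_k+y^2$ and $v_{k-1}$ are never equal. We claim that the following holds for small $\eta$ and large $m$.

- If $v_k+y^2<v_{k-1}$, the centers of $A_k$ are within $1/10$ of the optimal $k$ centers of $Q$.
- Otherwise, $k-1$ centers are within $1/10$ of the optimal $k-1$ centers of $Q$, and the last center exceeds $\sqrt m/2$.

Suppose not, and take counterexamples with $\eta\to0$ and $m\to\infty$. Along a subsequence, $y$ converges and each center converges in $[-\infty,\infty]$. The two candidate codebooks show that the optimal average cost has limit superior at most $\min\{v_k+y^2,v_{k-1}\}$. By (8), the set $F$ of finite limits is nonempty, and the contribution of the ordinary points tends to $W_Q(F)$.

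If no center escapes to infinity, the total cost tends to $W_Q(F)+y^2\ge v_k+y^2$. If one does, then $W_Q(F)\ge v_{k-1}$. So the case with the smaller value must occur, and $F$ must be the corresponding optimum. In the second case the outlier's contribution must also tend to zero, which puts a center within $o(\sqrt m)$ of it. This contradiction proves the claim.

Now fix $B$. Since its support is bounded, the ordinary points meet the hypothesis of the claim with probability $1-e^{-\Omega(m)}$. For large $m$, a center beyond $\sqrt m/2$ serves no point of that support. On the support, $A_k$ therefore induces $\Pi_k$ when there is no outlier. A near outlier leaves $A_2$ at $\Pi_2$ and moves $A_3$ to $\Pi_2$. A far outlier moves $A_2$ to $\Pi_1$ and $A_3$ to $\Pi_2$.

The probability that $S_1\cup S_2$ contains exactly one outlier and that it is near is $(2(8-t)+o(1))m^{-\alpha}$. For a far outlier, it is $(2t+o(1))m^{-\alpha}$. Two or more outliers occur with probability $O(m^{-2\alpha})$. Finally, $d_{B^{m,t}}$ and $d_B$ differ by $O(m^{-1-\alpha})$. Summing the contributions gives both limits. $\square$

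*Proof of the lower bounds in Theorem 1.* The distributions of Lemma 6 lie in $\mathcal P(1,p,L)$ for $L\ge L_0(p)$. With (7), this gives the bound of order $m\log m$.

Now let $p\le2+2\alpha$. Let $B_0$ spread each atom of $Q$ uniformly over its $\eta$-neighborhood. It is admissible, with $b_2=1/2$ and $b_3=1/8$. The outlier density in $B_0^{m,t}$ is at most $8m^{-3/2-\alpha}$. On $[\sqrt m,6\sqrt m]$ this is at most $8\cdot7^4(1+x)^{-1-p}$, so $B_0^{m,t}\in\mathcal P(1,p,L)$ for $L\ge L_0$.

By Lemma 7, $m^\alpha(s_2,s_3)\to(t,2)$. The choices $t=2(1+2\epsilon)$ and $t'=2/(1+2\epsilon)$ thus give separated distributions with opposite answers. Both values lie in $[2/3,6]$, and they differ by at most $8\epsilon$. The divergence is at most
$$m^{-1-\alpha}(t-t')^2\Big(\frac1{t'}+\frac1{8-t'}\Big)\le C\epsilon^2m^{-1-\alpha}.$$
Inequality (7) completes the proof. $\square$

These hard distributions depend on $m$, so Theorem 1 does not contradict the pointwise results of [13, 14, 15]. Under heavy tails, however, the obstruction persists when the distribution is held fixed.

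**Theorem 3.** *Let $\alpha\in(0,1/2]$, $p\le2+2\alpha$ and $L\ge L_0$. Consider any sequence of rules for choosing between two and three clusters, where the $m$-th rule uses $N_m=o(m^{1+\alpha})$ instances. There is a single $\mathcal D\in\mathcal P(1,p,L)$, with unique optimal sets of two and of three centers, such that for infinitely many $m$ it is $(\alpha,1)$-separated at $m$ and the $m$-th rule errs with probability at least $0.4$.*

*Proof.* We build admissible distributions $B_i$ inductively, starting from $B_0$. By Lemma 7, for large $m$ both $B_{i-1}^{m,0}$ and $B_{i-1}^{m,8}$ satisfy the separation inequalities strictly, with opposite answers. Their $N_m$-fold products are at total variation distance at most $8N_mm^{-1-\alpha}\to0$. So for large $m$, the $m$-th rule errs on one of them with probability greater than $0.45$. Choose such an $m=m_i$, and let $B_i$ be that distribution.

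By taking $m_i$ large enough, we can meet three further requirements. First, the new outlier intervals are disjoint from the previous support, so the density bound is preserved. Second, $B_i$ is admissible, since convexity gives
$$\mathcal W^2(B_i,Q)\le\mathcal W^2(B_{i-1},Q)+Cm_i^{-\alpha}.$$
Third, the total variation distance from $B_{i-1}$ to $B_i$ is at most $2^{-i}\min(1,r_1,\dots,r_{i-1})$. Here $r_j>0$ is chosen so that every distribution within $r_j$ of $B_j$ is separated at $m_j$ and makes the $m_j$-th rule err with probability at least $0.4$. Such an $r_j$ exists because instabilities and error probabilities at a fixed sample size are continuous in total variation.

The $B_i$ converge in total variation to some $\mathcal D\in\mathcal P(1,p,L)$, and $\mathcal D$ is within $r_j$ of every $B_j$. Also $\mathcal W(\mathcal D,Q)\le\eta$, by lower semicontinuity. As $\eta$ is small, continuity of optima shows that every optimal codebook of size $k\in\{2,3\}$ induces $\Pi_k$ on the support of $\mathcal D$. Its centers are then the centroids of $\Pi_k$, which proves uniqueness. $\square$

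## 6 Conclusions

For instabilities of order $1/\sqrt m$, the guidelines of [13] do not guarantee detection from a linear number of instances. If the tail exponent exceeds three, a logarithmic factor more is enough, and ordinary subsampling achieves this without regularity of the optimum. At exponent three or below, the worst-case cost is $m^{3/2}$, and reusing data gains at most a constant factor.

The results concern exact minimization with a fixed dimension and fixed numbers of clusters. The lower bounds are proved for two versus three clusters on the line. The guidelines also permit instabilities $m^{-\alpha}$ with $1/2<\alpha<1$, and we have not determined the cost in that range. Extending the upper bound there would require reducing the additive term $m^{-1/2}$ in Lemma 4.
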